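# How Much Do Seeds Cooperate? Optimal Influence Maximization for Discounted Cascades on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the general threshold model, one draw of the thresholds determines the cascade of every seed set. We ask how much larger the cascade of a set can be than the union of the cascades that its members produce alone.

We answer this question for the *$r$-discounted cascade model*, where $0\le r<1$. In this model, once a node has an active neighbor, any further group of neighbors adds at most $r$ times the activation probability it would have had on its own. The model contains the independent cascade and linear threshold models, as well as instances in which no node is submodular. We show that on every network, with or without cycles, cooperation among the seeds increases the expected spread by a factor of at most $1/(1-r)$, and that this bound is tight.

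As a consequence, influence maximization in this model has a randomized $(\min\{1-1/\mathrm e,\,1-r\}-\varepsilon)$-approximation, and it is NP-hard to exceed this minimum by any constant. In particular, for $r\le 1/\mathrm e$ the classical guarantee of $1-1/\mathrm e-\varepsilon$ holds without submodularity.

## 1 Introduction

Consider a company that hands free samples to $k$ people, the *seeds*, and lets recommendations do the rest. Some of its eventual customers would have been won by one of the seeds alone. Others adopt only because recommendations that started at different seeds reached the same person and reinforced each other. If the second group is small, then choosing seeds is essentially a covering problem. If it is large, the company has to search for seeds that work well together.

The problem of choosing seeds was posed by Domingos and Richardson [1]. Kempe, Kleinberg and Tardos gave a $(1-1/\mathrm e-\varepsilon)$-approximation for the independent cascade, linear threshold and triggering models [2]. These models amount to reachability in a random graph, where seeds do not cooperate at all. The same authors then extended the guarantee to the *decreasing cascade model*, and showed by a five-node example that it has no such representation [3]. Mossel and Roch [4] extended the guarantee to all submodular activation functions. Recently, Chen [5] recovered an exact representation by graphs, at the price of negative weights, and used it to treat higher-order analogues of submodularity.

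Outside the submodular case, the results for general networks are mostly negative. Li, Chen, Sun and Zhang [6] consider networks in which $\ell$ nodes are only within a factor $1-\varepsilon$ of submodular. Their guarantee is $(1-\varepsilon)^{\ell}(1-1/\mathrm e)$, and they prove polynomial inapproximability when $\ell$ is polynomially large. Schoenebeck and Tao [7] prove polynomial inapproximability for every fixed rule in which the second active neighbor contributes more than the first and returns diminish afterwards. They interpret this as a sharp threshold at submodularity. Positive results are known for special hierarchical networks [7, 8].

In this paper, we bound the cooperation among seeds directly. Under a local condition on the nodes, the bound does not depend on the size, the degrees or the cycles of the network. It yields an algorithm with an optimal approximation ratio. To our knowledge, this is the first constant guarantee on arbitrary networks for a class of threshold models in which every node may be non-submodular.

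### 1.1 The Discounted Cascade Model

Let $V$ be a set of $n$ nodes. A *rule* is a monotone function $f:2^V\to[0,1]$ with $f(\emptyset)=0$, together with a set $\Gamma$ of *neighbors* such that $f(S)=f(S\cap\Gamma)$. Each node $v$ has a rule $f_v$.

Given thresholds $x\in[0,\infty]^V$, call a set $S$ *closed* if it contains every $v$ with $x_v\le f_v(S)$. The cascade $\varphi_x(A)$ is the smallest closed set containing $A$. It is obtained by activating nodes whose thresholds have been reached, in any order, and it grows when $A$ grows or $x$ decreases.

In the *general threshold model* [2], the threshold vector $\theta$ is uniform on $(0,1]^V$. We write $\varphi=\varphi_\theta$ and $\sigma(A)=\mathrm E|\varphi(A)|$, and we wish to maximize $\sigma(A)$ subject to $|A|=k$. By [3, Lemma 1], this model is equivalent to the order-independent cascade model. There, $f_v(S)$ is the probability that at least one of the activation attempts made on $v$ by the nodes of $S$ succeeds.

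**Definition 1.** A rule is *$r$-discounted* if
$$f(S\cup T)-f(S)\le r\,f(T)\qquad\text{for all $T$ and all $S$ with } S\cap\Gamma\ne\emptyset. \tag{1}$$
In the *$r$-discounted cascade model*, each node independently draws its rule from its own distribution over $r$-discounted rules, and the general threshold process is then run.

Drawing a rule at random gives the same distribution of $\varphi(A)$ as using the average rule. Indeed, the probability of any trajectory is a product over the nodes $v$ of factors that are affine in $f_v$. For algorithmic purposes, we assume that the discounted rules can be sampled and evaluated in polynomial time.

The model covers the following cases.

**(a) Triggering models.** Here a node draws a set $\Gamma$ and becomes active as soon as a member of $\Gamma$ does. This rule is $0$-discounted. The independent cascade and linear threshold models are of this form [2].

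**(b) First-impression cascades.** Let $p_v(T,S)$ be the probability that some node of $T$ activates $v$, given that the nodes of a disjoint set $S$ have failed. In a decreasing cascade, $p_v(T,S)$ is non-increasing in $S$. Suppose that we keep only the comparison with the empty history, $p_v(T,S)\le p_v(T,\emptyset)$. Equivalently,
$$1-f_v(S\cup T)\ge(1-f_v(S))(1-f_v(T)). \tag{2}$$
We call this the *first-impression condition*. It is a set version of "new worse than used" in reliability theory [9]. If (2) holds and each neighbor succeeds with probability at least $p$ when it is the first to try, then the rule is $(1-p)$-discounted. This is because the left side of (1) is at most $(1-f_v(S))f_v(T)$.

**(c) Bounded peer pressure.** Any rule with $p\le f(S)\le(1+r)p$ for all nonempty $S\subseteq\Gamma$ is $r$-discounted, where $p$ may depend on the node. For instance, a node may adopt with probability $1/2$ once it has an active neighbor, and with probability $2/3$ once a majority of its neighbors are active. This rule is $1/3$-discounted, and it is not submodular when $|\Gamma|\ge5$.

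**(d) Strictly subadditive rules.** Suppose that $f(S\cup T)\le f(S)+f(T)-\kappa$ for all nonempty $S,T\subseteq\Gamma$, where $0<\kappa\le1$. Then $f$ is $(1-\kappa)$-discounted, since $f(T)\le1$.

## 2 An Approximation Algorithm

Our algorithm ignores cooperation and only simulates cascades that start from a single node. Let $b$ be the piecewise linear function on $[0,k]$ that agrees with $t\mapsto1-(1-t/k)^k$ at the integers. It is concave, so Step 3 below is a linear program.

**Algorithm 1.** Covering by single-seed cascades

1. Draw $M=\Theta(n^3/\varepsilon^2)$ independent scenarios, each consisting of rules and thresholds for all nodes.
2. For each scenario $j$ and node $z$, compute the set $R_{jz}$ of nodes $a$ such that $z\in\varphi(\{a\})$ in scenario $j$.
3. Find $x\ge0$ with $\sum_a x_a=k$ that maximizes $\sum_{j,z}b\big(\sum_{a\in R_{jz}}x_a\big)$.
4. By the method of conditional expectations, find $k$ nodes that hit at least as many of the sets $R_{jz}$ as $k$ independent draws from $x/k$ do in expectation.

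**Theorem 1.** *Let $0\le r<1$, $\varepsilon>0$ and $c_r=\min\{1-1/\mathrm e,\,1-r\}$. In the $r$-discounted cascade model:*

1. *On every network, Algorithm 1 is a $(c_r-\varepsilon)$-approximation with probability at least $1-2^{-n}$. It runs in time polynomial in $n$ and $1/\varepsilon$.*
2. *It is NP-hard to approximate the optimum within $c_r+\varepsilon$.*

The algorithm does not need to know $r$. We record two consequences.

**Corollary 1.**

1. *Consider first-impression cascades in which every neighbor's first attempt succeeds with probability at least $p>0$. The ratio $\min\{1-1/\mathrm e,\,p\}-\varepsilon$ is achievable on all networks, and $\min\{1-1/\mathrm e,\,p\}+\varepsilon$ is NP-hard.*
2. *Fix an efficiently computable sequence $0=a_0\le a_1\le a_2\le\dots\le1$ with $a_{i+j}<a_i+a_j$ for all $i,j\ge1$. If every node uses the rule $f_v(S)=a_{|S\cap\Gamma_v|}$, then influence maximization has a constant-factor approximation on all networks. The constant depends only on the sequence.*

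*Proof.* The first part follows from (b), since the hard instances of Section 6 satisfy its hypotheses with $p=1-r$.

For the second part, $a_1\le a_2<2a_1$ gives $a_1>0$. Choose $i_0$ with $\lim_i a_i-a_{i_0}\le a_1/2$. Then $a_i+a_j-a_{i+j}\ge a_1/2$ whenever $\max\{i,j\}\ge i_0$. Only finitely many pairs remain, so (d) applies with some $\kappa>0$. ∎

Thus the hardness result of [7] does not extend to all non-submodular rules, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. It does describe what happens outside the range of Theorem 1. At $r=1$, the second part of the theorem already excludes every constant ratio. For $r>1$, the rule with $a_1=1/(1+r)$ and $a_2=a_3=\dots=1$ satisfies (1), and by [7] it is NP-hard to approximate within $n^{\tau}$ for some $\tau>0$.

The analysis of Algorithm 1 rests on the following bound on cooperation. It says that we may discard each seed with probability $r$, forbid the remaining seeds to cooperate, and still retain a $1-r$ fraction of the value.

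**Theorem 2.** *Consider the $r$-discounted cascade model on any network, with $0\le r<1$. Let $g:2^V\to\mathbb R$ be monotone and submodular with $g(\emptyset)=0$, and let $A_1,\dots,A_k\subseteq V$. Let $I$ contain each of $1,\dots,k$ independently with probability $1-r$. Then*
$$(1-r)\,\mathrm E\,g\Big(\varphi\Big(\bigcup_{i=1}^kA_i\Big)\Big)\le\mathrm E\,g\Big(\bigcup_{i\in I}\varphi(A_i)\Big),$$
*where all cascades on the right use the same rules and thresholds.*

Let $\psi(N)=1+r+\dots+r^{N-1}$, with $\psi(0)=0$. Let $N_z(A)$ be the number of $a\in A$ with $z\in\varphi(\{a\})$. Taking $g(S)=|S|$ and singletons $A_i$ in Theorem 2 gives
$$\sigma(A)\le\sum_z\mathrm E\,\psi(N_z(A)). \tag{3}$$

*Proof of Theorem 1, part 1.* For every integer $N\ge0$,
$$1-\mathrm e^{-N}\ge c_r\,\psi(N). \tag{4}$$
Indeed, if $r\le1/\mathrm e$, then $1-\mathrm e^{-N}=(1-1/\mathrm e)\sum_{i=0}^{N-1}\mathrm e^{-i}\ge(1-1/\mathrm e)\psi(N)$. If $r\ge1/\mathrm e$, then $1-\mathrm e^{-N}\ge1-r^N=(1-r)\psi(N)$.

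Let $A^*$ be an optimal set, and define
$$\hat\rho(A)=\frac1M\sum_{j,z}\mathbf 1[A\cap R_{jz}\ne\emptyset],\qquad \hat u=\frac1M\sum_{j,z}\big(1-\mathrm e^{-|A^*\cap R_{jz}|}\big).$$
Monotonicity of $\varphi$ gives $\mathrm E\hat\rho(A)\le\sigma(A)$. Inequalities (3) and (4) give $\mathrm E\hat u\ge c_r\sigma(A^*)$. Each of these $2^n+1$ quantities is an average of $M$ independent terms in $[0,n]$. By Hoeffding's inequality, all of them are within $\varepsilon/2$ of their means with probability at least $1-2^{-n}$.

The indicator vector of $A^*$ is feasible in Step 3, and $b(N)\ge1-\mathrm e^{-N}$ at integers. So the linear program has value at least $M\hat u$. A set of $x$-weight $t$ is hit by the $k$ draws with probability $1-(1-t/k)^k$, which is at least $b(t)$ by concavity. Hence the output $A$ has $\hat\rho(A)\ge\hat u$, and
$$\sigma(A)\ge c_r\sigma(A^*)-\varepsilon\ge(c_r-\varepsilon)\sigma(A^*).\qquad∎$$

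The idea of optimizing the concave value of a rounded coverage function comes from Dughmi, Roughgarden and Yan [10]. The greedy algorithm of [2, 3] also achieves a constant ratio here, by an adaptation of the usual argument [11].

**Corollary 2.** *In the $r$-discounted cascade model with $r<1$, repeatedly adding a node of largest marginal gain in $\sigma$ is a $(1-r)(1-\mathrm e^{-1/(1-r)})$-approximation.*

*Proof.* For any set $B$, Theorem 2 applied to the singletons of $A^*$ gives
$$(1-r)\sigma(A^*)\le\sigma(B)+(1-r)\sum_{a\in A^*}\mathrm E|\varphi(\{a\})\setminus\varphi(B)|.$$
Each term of the sum is at most $\sigma(B\cup\{a\})-\sigma(B)$. So each greedy step multiplies the positive part of $(1-r)\sigma(A^*)-\sigma(B)$ by at most $\mathrm e^{-1/((1-r)k)}$. ∎

*Remark.* Theorem 2 is easy at a single node. The difficulty is that a constant loss at each node would normally compound along the cascade, as in the bound of [6]. In a network with cycles, there is also no order in which to treat the nodes one at a time. We instead treat the *seeds* one at a time. Section 3 rearranges the thresholds after one seed's cascade has run, and Section 4 uses this rearrangement in an induction.

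## 3 Folding the Thresholds

Throughout this section, $0<r<1$ and the rules $f_v$ are arbitrary. Suppose that a cascade has raised the activation level of a node to $\ell$ without activating it, so that its threshold is uniform on $(\ell,1]$. We move the top of this interval into the range below $\ell$ by the map
$$\xi_\ell(t)=\begin{cases}(1-t)/r&\text{if }t>1-r\ell,\\ t&\text{otherwise,}\end{cases}\qquad t\in(\ell,1].$$
The reflection $t\mapsto1-t$ is borrowed from the antisense coupling of Mossel and Roch [4]. Here it is rescaled and applied to only part of the interval.

Note that $\xi_0$ is the identity and that $\xi_\ell(t)\le t$. Let
$$d_\ell(s)=r\min\{s,\ell\}+\max\{s-\ell,0\}.$$
If $t$ is uniform on $(\ell,1]$, then for $s\in[0,1]$,
$$\mathrm{Prob}[\xi_\ell(t)\le s]=\min\Big\{1,\frac{d_\ell(s)}{1-\ell}\Big\}. \tag{5}$$
To see this, observe that up to endpoints, the event is the part of $(\ell,1]$ covered by $(\ell,s]$ and $[1-r\min\{s,\ell\},1]$.

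Fix a set $A$, and let $Y=\varphi_\theta(A)$. The *folded thresholds* $\xi$ are defined by $\xi_v=\infty$ for $v\in Y$, and $\xi_v=\xi_{f_v(Y)}(\theta_v)$ for $v\notin Y$. Folding makes the nodes outside $Y$ easier to activate, and it disables the nodes of $Y$. The next lemma shows that the second effect outweighs the first. This remains so when gains are weighted by factors between $r$ and $1$ that depend arbitrarily on $\theta$.

**Lemma 1.** *Let $\Psi(x)$ and $H(\theta,x)$ be bounded measurable functions, where $x\in[0,\infty]^V$. Assume that for all $\theta$ and all $x\le x'$,*
$$0\le r\big(\Psi(x)-\Psi(x')\big)\le H(\theta,x)-H(\theta,x')\le\Psi(x)-\Psi(x'). \tag{6}$$
*Then $\mathrm E\,H(\theta,\xi)\le\mathrm E\,H(\theta,\theta)$.*

*Proof.* We reveal $Y$ through a sequence of queries. We maintain an active set $S$, initially $A$, and a level $\ell_v$ for each $v\notin S$, initially $0$. While some $v\notin S$ has $\ell_v<f_v(S)$, we take the first such $v$ and ask whether $\theta_v\le f_v(S)$. If so, $v$ joins $S$. If not, we set $\ell_v=f_v(S)$.

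This procedure ends after a bounded number of queries, with $S=Y$ and $\ell_v=f_v(Y)$ for $v\notin Y$. At every stage, conditioned on the answers so far, $\theta$ is uniform on a product of intervals. The interval of a node $v\notin S$ is $(\ell_v,1]$.

With each stage we associate the vector $x$ given by $x_v=\infty$ for $v\in S$ and $x_v=\xi_{\ell_v}(\theta_v)$ otherwise. Initially $x\ge\theta$, so $H(\theta,x)\le H(\theta,\theta)$ by (6). At the end, $x=\xi$. It therefore suffices to show that no query increases the conditional expectation of $H(\theta,x)$.

Consider a query at $v$, and write $\ell=\ell_v$ and $\ell'=f_v(S)$. Condition on the earlier answers and on all $\theta_u$ with $u\ne v$. This fixes every $x_u$ with $u\ne v$, and the query does not change these coordinates. Displaying only the coordinates of $v$, define
$$w(s)=\Psi(s)-\Psi(\infty),\qquad h(t,s)=H(t,s)-H(t,\infty).$$
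By (6), $w$ is non-negative and non-increasing, and $r\,w(s)\le h(t,s)\le w(s)$.

The query lowers the conditional expectation of $H(\theta,x)$ by $1/(1-\ell)$ times
$$\int_\ell^{\ell'}h(t,\xi_\ell(t))\,dt-\int_{\ell'}^1\big[h(t,\xi_{\ell'}(t))-h(t,\xi_\ell(t))\big]\,dt. \tag{7}$$
Since $\xi_\ell(t)\le t$, the first integral is at least $r\int_\ell^{\ell'}w(t)\,dt$.

The second integrand vanishes unless $1-r\ell'<t\le1-r\ell$, and in that range it is at most $w((1-t)/r)$. So the second integral is at most
$$\int_{1-r\ell'}^{1-r\ell}w\Big(\frac{1-t}r\Big)\,dt=r\int_\ell^{\ell'}w(s)\,ds.$$
Hence (7) is non-negative. ∎

## 4 Proof of Theorem 2

By conditioning, we may assume that the rules are fixed. We may also assume $r>0$. A $0$-discounted rule is $r$-discounted for all $r>0$, and both sides of the inequality are continuous in $r$.

As in [3], we will run one cascade to completion and then pass to a residual process. Condition (1) is not preserved by this step, so we use a weaker condition that is preserved. It relates two families of rules: $F$ governs the joint cascade, and $f$ governs the separate ones. We say that $f$ *controls* $F$ if, for every node $v$ and every finite list of sets $S_1,\dots,S_j$,
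$$F_v\Big(\bigcup_iS_i\Big)\le\int_0^1\psi\big(|\{i:f_v(S_i)\ge s\}|\big)\,ds. \tag{8}$$

A family $f$ of $r$-discounted rules controls itself. To check this, discard the sets that contain no neighbor of $v$, and sort the others so that $f_v(S_1)\ge f_v(S_2)\ge\cdots$. Applying (1) repeatedly gives
$$f_v\Big(\bigcup_iS_i\Big)\le f_v(S_1)+r\,f_v\Big(\bigcup_{i\ge2}S_i\Big)\le\dots\le\sum_ir^{i-1}f_v(S_i),$$
and the last sum equals the integral in (8).

Theorem 2 is therefore a special case of the following lemma. Superscripts indicate the rules being used.

**Lemma 2.** *If $f$ controls $F$, then for $g$, $A_1,\dots,A_k$ and $I$ as in Theorem 2,*
$$(1-r)\,\mathrm E\,g\Big(\varphi^F_\theta\Big(\bigcup_iA_i\Big)\Big)\le\mathrm E\,g\Big(\bigcup_{i\in I}\varphi^f_\theta(A_i)\Big).$$

*Proof.* We use induction on $k$, simultaneously for all $V$, $F$, $f$ and $g$. For $k=0$, both sides are $0$. For $k\ge1$, write
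$$U=\varphi^F_\theta\Big(\bigcup_iA_i\Big),\qquad Y=\varphi^f_\theta(A_1),\qquad Z(x)=\bigcup_{i\in I,\ i\ge2}\varphi^f_x(A_i).$$
Let $\xi$ be the folded thresholds for the cascade $Y$. For a set $B$, let $g_B(S)=g(B\cup S)-g(B)$. This function is again monotone and submodular, and it vanishes at $\emptyset$.

*The residual instance.* Condition on an event $Y=B$ of positive probability. By the query procedure of Section 3, the thresholds of the nodes $v\notin B$ are then independent and uniform on $(y_v,1]$, where $y_v=f_v(B)<1$. On the node set $V\setminus B$, define the rules
$$F'_v(S)=\frac{\max\{F_v(B\cup S)-y_v,\,0\}}{1-y_v},\qquad f'_v(S)=\min\Big\{1,\frac{d_{y_v}(f_v(S))}{1-y_v}\Big\}.$$
Here $F'_v(\emptyset)=0$, because (8) applied to the single set $B$ gives $F_v(B)\le y_v$.

We claim that $f'$ controls $F'$. Fix $v$ and $S_1,\dots,S_j\subseteq V\setminus B$. Write $y=y_v$ and $m(s)=|\{i:f_v(S_i)\ge s\}|$. Apply (8) to the list $B,S_1,\dots,S_j$, and use $\psi(1+m)=1+r\psi(m)$. This yields
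$$F_v\Big(B\cup\bigcup_iS_i\Big)-y\le r\int_0^y\psi(m(s))\,ds+\int_y^1\psi(m(s))\,ds. \tag{9}$$
If some $f'_v(S_i)=1$, then the integral in (8) for $f'$ is at least $1$, and there is nothing to prove.

Otherwise, substitute $u=d_y(s)/(1-y)$. The function $d_y$ is strictly increasing, with slope $r$ below $y$ and slope $1$ above $y$. So the right side of (9) becomes
$$(1-y)\int_0^1\psi\big(|\{i:f'_v(S_i)\ge u\}|\big)\,du,$$
which proves the claim.

*The joint cascade.* Let $A'_i=A_i\setminus B$ and $\tilde\theta_v=(\theta_v-y_v)/(1-y_v)$. The vector $\tilde\theta$ is uniform on $(0,1]^{V\setminus B}$. The set
$$B\cup\varphi^{F'}_{\tilde\theta}\Big(\bigcup_{i\ge2}A'_i\Big)$$
contains every $A_i$ and is closed for $F$ and $\theta$. It therefore contains $U$.

*The separate cascades.* By (5), we have $f'_v=D_v\circ f_v$, where $D_v$ is the conditional distribution function of $\xi_v$. Comparing a uniform threshold with $D_v(f_v(S))$ is the same as comparing its quantile transform with $f_v(S)$. That transform is distributed as $\xi_v$. Moreover, the $\xi_v$ are conditionally independent, and they are infinite on $B$.

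Hence the family $\big(\varphi^{f'}_{\tilde\theta}(A'_i)\big)_{i\ge2}$ has the same joint distribution as $\big(\varphi^f_\xi(A'_i)\big)_{i\ge2}$. Also $\varphi^f_\xi(A'_i)\subseteq\varphi^f_\xi(A_i)$.

We now apply the induction hypothesis to $F'$, $f'$, $g_B$ and $A'_2,\dots,A'_k$. Together with the two comparisons above, it gives
$$(1-r)\,\mathrm E[g(U)-g(B)\mid Y=B]\le\mathrm E[g_B(Z(\xi))\mid Y=B].$$
Averaging over $B$,
$$(1-r)\,\mathrm E\,g(U)\le(1-r)\,\mathrm E\,g(Y)+\mathrm E\,g_Y(Z(\xi)). \tag{10}$$

*Unfolding.* Fix $I$, and define
$$\Psi(x)=g(Z(x)),\qquad H(\theta,x)=(1-r)\,g_{Y(\theta)}(Z(x))+r\,g(Z(x)).$$
If $x\le x'$, then $Z(x')\subseteq Z(x)$. Monotonicity and submodularity of $g$ then imply
$$0\le g_Y(Z(x))-g_Y(Z(x'))\le g(Z(x))-g(Z(x')).$$
So (6) holds. Since $g_Y\le g$, we also have $g_Y(Z(\xi))\le H(\theta,\xi)$. Applying Lemma 1 and averaging over $I$,
$$\mathrm E\,g_Y(Z(\xi))\le(1-r)\,\mathrm E\,g_Y(Z(\theta))+r\,\mathrm E\,g(Z(\theta)).$$
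Substituting this into (10), we obtain
$$(1-r)\,\mathrm E\,g(U)\le(1-r)\,\mathrm E\,g(Y\cup Z(\theta))+r\,\mathrm E\,g(Z(\theta)).$$
The index $1$ belongs to $I$ with probability $1-r$, independently of $Y$ and $Z(\theta)$. So the right side equals $\mathrm E\,g\big(\bigcup_{i\in I}\varphi^f_\theta(A_i)\big)$. ∎

## 5 Approximation by Random Graphs

The thresholds define a natural random graph $G$ on $V$, with an arc $(a,z)$ whenever $z\in\varphi(\{a\})$. This graph is transitive, because $z\in\varphi(\{a\})$ implies $\varphi(\{z\})\subseteq\varphi(\{a\})$. The set reachable from $A$ is therefore exactly $\bigcup_{a\in A}\varphi(\{a\})$. Let $\rho(A)$ denote its expected size.

**Theorem 3.** *Let $0\le r<1$.*

1. *In the $r$-discounted cascade model, $(1-r)\sigma(A)\le\rho(A)\le\sigma(A)$ for all $A$.*
2. *For each $\varepsilon>0$, there is an $r$-discounted instance on which no monotone submodular function $c$ satisfies $(1-r+\varepsilon)\sigma\le c\le\sigma$. In particular, the expected reach under a distribution over graphs cannot do so.*

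The five-node example of [3] uses the rule $a_1=1/2$, $a_2=a_3=a_4=3/4$, which is $1/2$-discounted. It has no exact representation by graphs. Nevertheless, every network assembled from such nodes and from independent cascade nodes has a representation that is accurate within a factor of $2$.

Both of our lower bounds use the following rules.

**Lemma 3.** *Let $0<r<1$. Let $\nu$ be a monotone subadditive function on the subsets of $\Gamma$, with $\nu(\emptyset)=0$ and $\nu(S)\ge1$ for $S\ne\emptyset$. Then $f=1-r^{\nu}$ satisfies (2), gives each single neighbor a success probability of at least $1-r$, and is $r$-discounted.*

*Proof.* Inequality (2) reads $r^{\nu(S\cup T)}\ge r^{\nu(S)+\nu(T)}$, which follows from subadditivity. The second claim follows from $\nu\ge1$, and the third from case (b) of Section 1.1. ∎

*Proof of Theorem 3.* The first part follows from Theorem 2 and the monotonicity of $\varphi$. The second part is trivial for $r=0$, so let $r>0$.

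Take disjoint groups $W_1,\dots,W_K$, each consisting of $J$ nodes without neighbors. Add $Q$ nodes with the rule of Lemma 3 for $\nu(S)=\max_i|S\cap W_i|$. Then $\sigma(W_i)\ge(1-r^J)Q$ for every $i$.

Let $c$ be monotone and submodular with $0\le c\le\sigma$. For $i=1,\dots,K$ in turn, choose $u_i\in W_i$ with the largest marginal value in $c$ over $\{u_1,\dots,u_{i-1}\}$. The resulting set $T$ has
$$c(T)\le\sigma(T)=K+(1-r)Q.$$
In some step $i$, the largest marginal value was at most $c(T)/K$. By submodularity, $c(W_i)\le(1+J/K)\,c(T)$. Choosing first $J$, then $K$, and then $Q$ large enough gives $c(W_i)<(1-r+\varepsilon)\sigma(W_i)$. ∎

## 6 Hardness of Approximation

We now prove the second part of Theorem 1.

The bound $1-1/\mathrm e+\varepsilon$ already holds for independent cascades in which all success probabilities are $1$ (see [2, 3]). It follows from Feige's theorem on maximum coverage [12], using one node for each set and many copies of a node for each element.

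It remains to prove the bound $1-r+\varepsilon$ for $r>0$. By decreasing $r$ slightly, we may assume that it is rational.

We reduce from LABEL COVER. An instance consists of a bipartite graph $(L,R,E)$ that is regular on each side, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e=(u,w)$ if $\pi_e$ sends the label of $u\in L$ to the label of $w\in R$. For every $\gamma>0$, there are alphabets of constant size for which it is NP-hard to distinguish the following two cases [12, 13, 14]:

- Some labeling satisfies all edges.
- No labeling satisfies more than a $\gamma$ fraction of the edges.

As in Feige's multi-prover system [12], we test many vertices for agreement at once. Given $\delta>0$, choose $J\ge2$ with $r^J\le\delta$. Let $D=\lceil J/\delta\rceil$ and $\gamma=\delta/(JD)^2$.

The network has a *label node* $(u,\alpha)$ for each $u\in L$ and $\alpha\in\Sigma$. Label nodes have no neighbors, so they are active only if seeded.

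A *test* consists of a vertex $w\in R$ and a sequence of edges $e_i=(u_i,w)$ for $i=1,\dots,J$, with repetitions allowed. Its neighbors are all the label nodes $(u_i,\alpha)$. Its rule is $1-r^\nu$, where
$$\nu(S)=\max_{\beta\in\Sigma'}\big|\{i:\ (u_i,\alpha)\in S\text{ for some $\alpha$ with }\pi_{e_i}(\alpha)=\beta\}\big|.$$
As a maximum of coverage functions, $\nu$ is subadditive, so Lemma 3 applies. A test has at most $J|\Sigma|$ neighbors, so its rule can be given as a table of constant size.

We set $k=|L|$. We create equally many nodes for every test, enough that their total number $Q$ is at least $k/\delta$. The network has polynomial size.

Suppose that some labeling satisfies all edges. Seeding its $k$ label nodes gives $\nu=J$ at every test, and hence a spread of at least $(1-\delta)Q$.

Suppose instead that no labeling satisfies more than a $\gamma$ fraction, and let $A$ be any set of $k$ nodes. Let $\Lambda_u=\{\alpha:(u,\alpha)\in A\}$, and call $u$ *light* if $|\Lambda_u|\le D$. At most a $1/D$ fraction of $L$ is not light. In a uniformly random test, each $u_i$ is uniform in $L$ by regularity.

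Say that two positions $i\ne j$ of a test *agree* if $u_i$ and $u_j$ are light and $\pi_{e_i}(\Lambda_{u_i})\cap\pi_{e_j}(\Lambda_{u_j})\ne\emptyset$. Let $q$ be the probability that positions $1$ and $2$ agree.

We bound $q$ by constructing a random labeling. Each $u\in L$ takes a uniform label from $\Lambda_u$. Each $w\in R$ chooses a uniform edge $e'=(u',w)$ and an independent uniform $\alpha'\in\Lambda_{u'}$, and takes the label $\pi_{e'}(\alpha')$. If a list is empty, an arbitrary label is used. A uniformly random edge is then satisfied with probability at least $q/D^2$. Therefore $q\le D^2\gamma$.

A test has $\nu(A)\ge2$ only if one of its vertices $u_i$ is not light or two of its positions agree. The fraction of such tests is at most $J/D+J^2D^2\gamma\le2\delta$. Every other unseeded test node becomes active with probability at most $1-r$. Hence
$$\sigma(A)\le k+(1-r+2\delta)Q\le(1-r+3\delta)Q.$$
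The ratio between the two cases is at most $(1-r+3\delta)/(1-\delta)$, which is below $1-r+\varepsilon$ for small $\delta$. ∎

## 7 Conclusions

We have shown that a discount of $r<1$ at each node limits the gain from cooperation among seeds to a factor of $1/(1-r)$ on every network. This determines the approximation threshold for influence maximization in the discounted cascade model. The threshold stays at $1-1/\mathrm e$ up to $r=1/\mathrm e$ and then falls linearly to $0$.

The discounted and submodular classes are incomparable. For example, the submodular rule $\min\{|S|,2\}/2$ on three neighbors is not a mixture of $r$-discounted rules for any $r<1$. It would be interesting to know whether a constant guarantee survives on arbitrary networks that contain nodes of both kinds. Likewise, our proof of Corollary 1 needs strict subadditivity, and we do not know whether the conclusion holds on arbitrary networks when equalities $a_{i+j}=a_i+a_j$ are allowed.

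Finally, the lower bound $1-r$ uses rules that distinguish among their neighbors. Rules that only count active neighbors may admit better ratios when $r>1/\mathrm e$.

## References

1. Domingos, P., Richardson, M.: Mining the network value of customers. In: Proc. 7th KDD. (2001) 57–66
2. Kempe, D., Kleinberg, J., Tardos, É.: Maximizing the spread of influence through a social network. In: Proc. 9th KDD. (2003) 137–146
3. Kempe, D., Kleinberg, J., Tardos, É.: Influential nodes in a diffusion model for social networks. In: Proc. 32nd ICALP. (2005) 1127–1138
4. Mossel, E., Roch, S.: Submodularity of influence in social networks: From local to global. SIAM Journal on Computing **39** (2010) 2176–2188
5. Chen, W.: The local-to-global AD-$k$ conjecture is resolved. arXiv:2609.16663 (2026)
6. Li, Q., Chen, W., Sun, X., Zhang, J.: Influence maximization with $\varepsilon$-almost submodular threshold functions. In: Advances in Neural Information Processing Systems 30. (2017)
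7. Schoenebeck, G., Tao, B.: Beyond worst-case (in)approximability of nonsubmodular influence maximization. ACM Transactions on Computation Theory **11**(3) (2019)
8. Schoenebeck, G., Tao, B., Yu, F.-Y.: Think globally, act locally: On the optimal seeding for nonsubmodular influence maximization. arXiv:2003.10393 (2020)
9. Marshall, A., Proschan, F.: Classes of distributions applicable in replacement with renewal theory implications. In: Proc. 6th Berkeley Symposium on Mathematical Statistics and Probability, Vol. 1. (1972) 395–415
10. Dughmi, S., Roughgarden, T., Yan, Q.: From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. In: Proc. 43rd STOC. (2011) 149–158
11. Nemhauser, G., Wolsey, L., Fisher, M.: An analysis of approximations for maximizing submodular set functions I. Mathematical Programming **14** (1978) 265–294
12. Feige, U.: A threshold of $\ln n$ for approximating set cover. Journal of the ACM **45** (1998) 634–652
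13. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. Journal of the ACM **45** (1998) 501–555
14. Raz, R.: A parallel repetition theorem. SIAM Journal on Computing **27** (1998) 763–803
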